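# Robustness of Accelerated Gradient Methods on Nearly Quadratic Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a quadratic objective, the asymptotic error of Nesterov's accelerated gradient (AG) method under white gradient noise is given by an exact $H_2$ formula. We ask whether this formula remains approximately valid when the Hessian is everywhere within relative error $\delta$ of a fixed matrix. We show that the worst-case ratio of the true error to the formula is $\Theta(1+\delta^2\sqrt\kappa)$, where $\kappa$ is the condition number. The formula is therefore reliable up to $\delta\approx\kappa^{-1/4}$ and no further. The upper bound extends to a spectral estimate that interpolates between the known results for quadratic and for general strongly convex functions. The failure also occurs with i.i.d. isotropic Gaussian noise. For every fixed $\delta$, three directions of low curvature are enough to make the error exceed the formula by a factor of order $\sqrt\kappa$, the largest possible. For gradient descent with the same noise, the ratio is $1+O(\delta)$.

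## 1 Introduction

A constant-stepsize method with noisy gradients settles at a positive error level. Aybat, Fallah, Gürbüzbalaban and Ozdaglar [1] use this level, per unit noise variance, as a measure $\mathcal J$ of robustness, and they tune gradient descent (GD) and AG by it. Consider AG with stepsize $1/L$ and the usual momentum. On a quadratic whose Hessian $Q$ has eigenvalues $\lambda_i\in[\mu,L]$, their exact formula gives the first estimate below. On a general $\mu$-strongly convex, $L$-smooth function on $\mathbb R^d$, they prove the second:

$$
\mathcal J(Q)=\Theta\Big(\sum_{i=1}^d\frac1{\lambda_i+\sqrt{\mu L}}\Big),\qquad \mathcal J(f)\le \frac d{\sqrt{\mu L}} .\tag{1}
$$

If nearly all eigenvalues are of order $L$, the first quantity is of order $d/L$. This is also the level of GD, so acceleration costs nothing in robustness. The second quantity is larger by a factor $\sqrt\kappa$, where $\kappa=L/\mu$.

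We ask which of the two describes a function that is almost quadratic. Suppose that

$$
(1-\delta)Q\preceq\nabla^2f(x)\preceq(1+\delta)Q\qquad\text{for all }x\in\mathbb R^d.\tag{2}
$$

Is $\mathcal J(f)$ then close to $\mathcal J(Q)$? Anyone who tunes AG from the spectrum of a Hessian relies on a positive answer.

Our first result (Theorem 3.3) gives, for stepsize $1/L$,

$$
\Big|\sqrt{\mathcal J(f)/\mathcal J(Q)}-1\Big|\le70\,\delta\kappa^{1/4},\qquad
\mathcal J(f)\le\frac C{\sqrt{\mu L}}\sum_{i=1}^d\frac{\sqrt{\mu L}+\delta^2L}{\lambda_i+\sqrt{\mu L}+\delta^2L}.
$$

Up to constants, the second bound reduces to the two estimates in (1) at $\delta=0$ and $\delta=1/2$.

We next show that the resulting factor $1+\delta^2\sqrt\kappa$ is attained in the noise model of [1] (Theorem 4.3). The example has a single direction of low curvature. Its noise coordinates are independent with constant variance, and each is either Gaussian or a random sign according to a periodic schedule.

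Our last result removes the schedule (Theorem 5.2). With i.i.d. isotropic Gaussian noise, the ratio can be of order $\delta^6\sqrt\kappa$ in dimension $O(\sqrt\kappa)$. Noise in the directions of high curvature exerts an averaged force on the other directions. This force need not be a gradient, and we use it to drive a resonance of AG. Thus, for every fixed $\delta$, the pessimistic estimate in (1) can be the correct one for $f$ while the optimistic one holds for $Q$.

Several lines of work are related to ours. Mohammadi, Razaviyayn and Jovanović [2] show how the whole spectrum determines noise amplification on quadratics. For non-quadratic functions they give bounds in terms of $\mu$, $L$ and $d$ that are tight up to constants over the whole class. Van Scoy and Lessard [3] and Michalowsky, Scherer and Ebenbauer [4] obtain upper bounds by semidefinite programming, and [4] can incorporate structure in the objective. Quadratic models of stationary momentum dynamics appear in [5, 6]. They have been justified for a fixed objective as the stepsize tends to zero, for stochastic GD in [7] and for heavy-ball with fixed momentum in [8]. Those limits do not cover the accelerated regime, where the momentum tends to one. To our knowledge, neither the range of validity of the quadratic formula under (2) nor its failure was known.

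We use several existing ideas. Our Lyapunov function modifies the one in [1, 9], and the extra dissipation that we exploit is the Hessian damping identified in [10]. Treating a gradient at a shifted point as an inexact gradient goes back to [11]. Worst-case deterministic errors, which act through resonance, are studied in [12]. That a medium out of equilibrium can exert non-gradient averaged forces is known in statistical physics [13].

### 1.1 Preliminaries and Notation

We write $S_{\mu,L}$ for the class of $\mu$-strongly convex functions with $L$-Lipschitz gradient, and $\|x\|_Q^2=x^\top Qx$. For a sequence $X=(X_k)_{k\ge0}$ of random vectors bounded in $L^2$, let

$$
[X]=\limsup_{k\to\infty}\big(\mathbb E\|X_k\|^2\big)^{1/2},\qquad(\Delta X)_k=X_k-X_{k-1},\qquad (g*X)_k=\sum_{j=0}^kg_jX_{k-j}.
$$

We define $[X]_Q$ in the same way using $\|\cdot\|_Q$. These seminorms ignore time shifts. They also ignore terms that tend to zero in $L^2$ as $k\to\infty$, which we denote by $o(1)$. Minkowski's inequality and dominated convergence give $[g*X]\le\|g\|_1[X]$.

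The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute in Section 3. Afterwards they depend only on $\ell=\alpha L$, where $\alpha$ is the stepsize.

## 2 The Algorithms and the Robustness Measure

From a deterministic pair $(x_0,x_{-1})$, noisy AG generates

$$
y_k=(1+\beta)x_k-\beta x_{k-1},\qquad x_{k+1}=y_k-\alpha\big(\nabla f(y_k)+w_k\big).
$$

We use the family of parameters with which [1] trades rate for robustness:

$$
\alpha\in(0,1/L],\qquad s=\sqrt{\alpha\mu},\qquad\beta=\frac{1-s}{1+s}.
$$

The standard choice $\alpha=1/L$ gives $s=\kappa^{-1/2}$. GD is the same recursion with $\beta=0$. The noise model is that of [1].

**Assumption 2.1.** The vectors $w_k$ are independent and centered, with covariance $\sigma^2I$.

The robustness of AG on $f$ is

$$
\mathcal J(f)=\limsup_{k\to\infty}\sigma^{-2}\,\mathbb E[f(x_k)-f^*].
$$

We write $\mathcal J(Q)$ when $f=\frac12x^\top Qx$, and $\mathcal J_{GD}$ for the same quantities for GD. Let $0<\delta\le1/2$ and $\mu I\preceq Q\preceq LI$. We call $f$ *$\delta$-close to $Q$* if $f\in S_{\mu,L}\cap C^2$ and (2) holds.

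Replacing $x_k$ by $x_k/(\alpha\sigma)$ and $f$ by $f(\alpha\sigma\,\cdot)/(\alpha\sigma^2)$ multiplies all curvatures by $\alpha$ and divides $\mathcal J$ by $\alpha$. **From now on we therefore take $\alpha=\sigma=1$, $\mu=s^2$ and $L=\ell\le1$.**

In these units, the formula of [1, Section 3.3] is $\mathcal J(Q)=\sum_i\psi(\lambda_i)$, where

$$
\psi(\lambda)=\frac{1+\beta t}{2(1-\beta t)(1+(1+2\beta)t)},\qquad t=1-\lambda .
$$

The ratio $(1+\beta t)/(1+(1+2\beta)t)$ lies in $[\frac12,1]$, and $1-\beta t=\frac{2s+(1-s)\lambda}{1+s}$. Hence

$$
\frac1{8(s+\lambda)}\le\psi(\lambda)\le\frac1{s+\lambda}.\tag{3}
$$

The general bound of [1, Section 4.4] gives $\mathcal J(f)\le d/s$. For GD, [1, Section 3.2] gives $\mathcal J_{GD}(Q)=\sum_i\frac1{2(2-\lambda_i)}\in[\frac d4,\frac d2]$.

## 3 Nearly Quadratic Functions

In this section $f$ is $\delta$-close to $Q$, and we translate so that $x^*=0$ and $f^*=0$. Then

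$$
\tfrac{1-\delta}2\|x\|_Q^2\le f(x)\le\tfrac{1+\delta}2\|x\|_Q^2 .\tag{4}
$$

### 3.1 Gradient descent (GD) method

A standard small-gain argument gives the benchmark.

**Proposition 3.1.** *If the noise is also identically distributed, then*

$$
\frac{1-\delta}{(1+\delta)^2}\le\frac{\mathcal J_{GD}(f)}{\mathcal J_{GD}(Q)}\le\frac{1+\delta}{(1-\delta)^2}.
$$

*Proof.* The GD maps for $f$ and for $Q$ are contractions. Driven by the same two-sided noise, they have jointly stationary solutions $x$ and $\bar x$, which attract all other solutions in $L^2$. The difference $e=x-\bar x$ satisfies $e_{k+1}=(I-Q)e_k-r_k$, where $r_k=\nabla f(x_k)-Qx_k$ and $\|r_k\|_{Q^{-1}}\le\delta\|x_k\|_Q$.

In an eigenbasis of $Q$, stationarity and the triangle inequality give $\lambda_i\|e_{k,i}\|_{L^2}\le\|r_{k,i}\|_{L^2}$. Thus $[e]_Q\le\delta[x]_Q$, and (4) finishes the proof. ∎

### 3.2 Accelerated gradient (AG) method

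For AG, the corresponding gain of the mode $\lambda=s$ is of order $s^{-1/2}$. A small-gain argument therefore stops at $\delta\approx\sqrt s$. The next lemma has no such restriction.

**Lemma 3.2.** *Let $y_k=(1+\beta)x_k-\beta x_{k-1}$ and $x_{k+1}=y_k-\nabla f(y_k)-\varepsilon_k-\tilde w_k$. Suppose that $\varepsilon$ is bounded in $L^2$, and that $\tilde w_k$ is centered and independent of $(x_k,x_{k-1},\varepsilon_k)$, with $\mathbb E\|\tilde w_k\|^2=m$. Then*

$$
[x]_Q^2\le\frac{16}s\big(20[\varepsilon]_{Q^{-1}}^2+m\big).
$$

*Proof.* We drop the index $k$ and mark index $k+1$ by a plus sign. Put $r=\varepsilon+\tilde w$ and

$$
p=x_k-(1-s)x_{k-1}=sx+(1+s)(y-x),\qquad V=f(x)+\tfrac12\|p\|^2,
$$

$$
D=f(x)-f(y)-\langle\nabla f(y),x-y\rangle .
$$

Let $q=y-(1-s)x$, so that $p^+=q-\nabla f(y)-r$. Smoothness gives $f(x^+)\le f(y)-\frac12\|\nabla f(y)\|^2+\frac12\|r\|^2$. Adding $\frac12\|p^+\|^2$ yields

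$$
V^+\le f(y)-\langle\nabla f(y),q\rangle+\tfrac12\|q\|^2-\langle r,p^+\rangle .
$$

Since $q=(1-s)(y-x)+sy$, strong convexity gives

$$
f(y)-\langle\nabla f(y),q\rangle\le(1-s)(f(x)-D)-\tfrac{s^3}2\|y\|^2 .
$$

Since also $q=(1-s)p+s^2y$, we have $\|q\|^2\le(1-s)\|p\|^2+s^3\|y\|^2$. Therefore

$$
V^+\le(1-s)(V-D)-\langle r,p^+\rangle .\tag{5}
$$

Now set $U=V-D/4$. We have $D\le\frac12\|y-x\|^2\le\|p\|^2+s^2\|x\|^2\le2V$, so $U\ge V/2$. From $\nabla^2f\succeq Q/2$ we get $\|x\|_Q^2\le8U$ and $\|y-x\|_Q^2\le4D$. Consequently

$$
|\langle\varepsilon,p^+\rangle|\le\|\varepsilon\|_{Q^{-1}}\big(s\sqrt{8U^+}+4\sqrt{D^+}\big)\le\tfrac s2U^++\tfrac14D^++20\|\varepsilon\|_{Q^{-1}}^2 .
$$

Moreover $\mathbb E\langle\tilde w,p^+\rangle=-m$. Substituting in (5) gives

$$
(1-\tfrac s2)\,\mathbb EU^+\le(1-s)\,\mathbb EU+20\,\mathbb E\|\varepsilon\|_{Q^{-1}}^2+m .
$$

Hence $\limsup\mathbb EU\le\frac2s(20[\varepsilon]_{Q^{-1}}^2+m)$, and the claim follows from $\|x\|_Q^2\le8U$. ∎

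**Theorem 3.3.** *Let $f$ be $\delta$-close to $Q$ and let Assumption 2.1 hold. Then*

$$
\Big|\sqrt{\mathcal J(f)/\mathcal J(Q)}-1\Big|\le\frac{70\,\delta}{\sqrt s},\qquad
\mathcal J(f)\le\frac Cs\sum_{i=1}^d\frac{s+\delta^2}{\lambda_i+s+\delta^2}.
$$

*Proof.* Fix $\tau\ge0$. Let $\Pi$ project onto the eigenspaces of $Q$ with eigenvalues above $\tau$, and let $m$ be the number of remaining eigenvalues. Let $(\bar x,\bar y)$ be AG on $\frac12x^\top Qx$ with noise $\Pi w_k$, started at zero. Then $[\bar x]_Q^2=2\sum_{\lambda_i>\tau}\psi(\lambda_i)$.

The difference $x-\bar x$ obeys the recursion of Lemma 3.2, with $\tilde w_k=(I-\Pi)w_k$ and

$$
\varepsilon_k=\nabla f(y_k)-\nabla f(y_k-\bar y_k)-Q\bar y_k .
$$

By (2), $[\varepsilon]_{Q^{-1}}\le\delta[\bar y]_Q\le3\delta[\bar x]_Q$. Thus

$$
[x-\bar x]_Q^2\le\frac{2880\,\delta^2[\bar x]_Q^2+16m}s .\tag{6}
$$

Take $\tau=0$. By (4) and (6), $\sqrt{\mathcal J(f)/\mathcal J(Q)}$ lies between $\sqrt{1-\delta}\,(1-54\delta/\sqrt s)$ and $\sqrt{1+\delta}\,(1+54\delta/\sqrt s)$. This proves the first bound.

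Take $\tau=s+\delta^2$. Then (3), (4) and (6) give $\mathcal J(f)\le\frac Cs\sum_i\min\{1,\tau/\lambda_i\}$, which implies the second. ∎

## 4 Tightness of the Upper Bound

### 4.1 Stiff and flat coordinates

Fix a transcendental number $\lambda_0\in[\ell/3,\ell/2]$, and assume $s\le\min\{\lambda_0,1/4\}$. Both of our examples have the form

$$
f(u,z)=\tfrac{\lambda_0}2\|u\|^2+\tfrac s2\|z\|^2+h(u,z),\qquad Q=\operatorname{diag}(\lambda_0I,\ sI).\tag{7}
$$

We call the coordinates of $u$ *stiff* and those of $z$ *flat*. We write $y_k=(u_k,z_k)$ for the query point and call $-\nabla h(y_k)-w_k$ the *force*.

A coordinate of $y$ with curvature $\lambda$ and force $F$ equals $g^\lambda*F+o(1)$. Here $g^\lambda_0=0$ and

$$
\hat g^\lambda(\zeta)=\sum_{j\ge1}g_j^\lambda\zeta^{-j}=\frac{(1+\beta)\zeta-\beta}{\zeta^2-(1-\lambda)((1+\beta)\zeta-\beta)} .\tag{8}
$$

Put $g=g^{\lambda_0}$ and $H=s^{3/2}g^s$. The following estimates are proved in Appendix A.

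**Lemma 4.1.**

*(a) Uniformly in $\beta\in[0,1]$, we have $|g_j|\le Ce^{-cj}$, and $|\hat g|\ge1/4$ on the unit circle. Also $g_1=1+\beta$. At $\beta=1$, every $g_j$ with $j\ge2$ is irrational.*

*(b) The flat filter satisfies*

$$
c\le\|H\|_1\le C,\quad\|\Delta H\|_1\le C\sqrt s,\quad\|H\|_2\le C\sqrt s,\quad\|\Delta H\|_2\le Cs,\quad\|H*H*H\|_2\ge c\sqrt s .
$$

The perturbation $h$ will depend on $u$ only through *block averages* $\frac1n\sum_{i\in B}\phi(u_i)$. Here $|B|=n$, and $\phi,\phi',\phi''$ are bounded by $C$.

**Lemma 4.2.** *Let $h=\epsilon nG$, where $G$ is a function of at most five arguments. Suppose that each argument is a block average over $n$ coordinates, or a flat coordinate divided by a number at least $\sqrt{n/s}$. If the first and second derivatives of $G$ are bounded by $C$ on the range of its arguments, then*

$$
|\partial_{u_i}h|\le C\epsilon,\qquad\|\nabla_zh\|\le C\epsilon\sqrt{ns},\qquad-C\epsilon Q\preceq\nabla^2h\preceq C\epsilon Q .
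$$

*Proof.* In the variables $(u,\sqrt s\,z)$, each argument has gradient of norm at most $C/\sqrt n$. Its Hessian and its partial derivatives in each $u_i$ are bounded by $C/n$. Apply the chain rule. ∎

We always take $\epsilon=c_1\delta$, where the constant $c_1$ will be decreased finitely many times. If $h$ is a sum of at most four such terms, then (2) holds and $\frac s2I\preceq\nabla^2f\preceq\ell I$. So $f$ is $\delta$-close to $Q$.

Finally, let $x^*=(u^*,z^*)$ be the minimizer. From (3), (4) and $[y-x^*]_Q\le3[x-x^*]_Q$ we obtain

$$
\mathcal J(f)\ge\frac s{36}[z-z^*]^2,\qquad\mathcal J(Q)\le\frac d{\lambda_0}+\frac{\dim z}s .\tag{9}
$$

### 4.2 A matching lower bound

A block average can detect whether the latest noise in its block was Gaussian. We use this to switch a force on the flat coordinate on and off.

**Theorem 4.3.** *Let $s\le c$ and $0<\delta\le1/2$. There are a function $f$ of the form (7), with one flat coordinate and $\delta$-close to $Q$, and noise satisfying Assumption 2.1, such that from every initial point*

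$$
\mathcal J(f)\ge c\,\delta^2d/s,\qquad\mathcal J(Q)\le Cd .
$$

*All noise coordinates are independent, and each is standard Gaussian or uniform on $\{-1,1\}$.*

*Proof.* **The function.** Take four stiff blocks $B_0,\dots,B_3$ of size $n$. Put $\omega=\pi/(2g_1)$ and $S_b(u)=\frac1n\sum_{i\in B_b}\cos(\omega u_i)$. By Lemma 4.1(a), the quantity

$$
e^{-\omega^2\|g\|_2^2/2}\prod_{j\ge2}|\cos(\omega g_j)|
$$

is continuous in $\beta$ and positive at $\beta=1$. For small $s$ it is therefore at least $4\gamma$, where $\gamma\in(0,\frac14]$ is a constant.

Choose a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\gamma,\gamma]$ and vanishes outside $(-3\gamma,3\gamma)$. Choose a smooth $W$ with $W(t+2)=-W(t)$, $|W'|\le1$, and $W'=1$ on $[-\frac34,\frac34]$. With $\rho=\sqrt{n/s}$, define

$$
h(u,z)=-\epsilon n\sum_{b=0}^3\chi(S_b(u))\,W(z/\rho-b).
$$

Lemma 4.2 applies. Since $S_b(0)=1$, $h$ vanishes near the origin, so $x^*=0$. Setting $A=\epsilon/\sqrt s$, we have

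$$
z/\rho=A\,H*a+N,\qquad a_k=\sum_b\chi(S_b(u_k))\,W'(z_k/\rho-b).\tag{10}
$$

Here $|a_k|\le4$. The term $N$ comes from the initial point and the noise in the flat coordinate, and $[N]\le C/\sqrt{ns}$.

**The noise.** Let $\eta=\frac18\min\{1,A\|H\|_1\}$. Choose $K$ so that

$$
\sum_{j\le K}|H_j|\ge\tfrac12\|H\|_1,\qquad4A\sum_{j>K}|H_j|\le\eta .
$$

For $0\le m<K$, let $\bar a_m\in\{-1,1\}$ be the sign of $H_{K-m}$, with either choice at a zero. For $0\le m\le K$, let $\theta_m=A\sum_{j=1}^mH_j\bar a_{m-j}$. Then $\theta_K\ge A\|H\|_1/2$.

For $m<K$, let $b_m$ be an integer nearest to $\theta_m$, increased by $2$ if $\bar a_m=-1$, and reduced modulo $4$. Then

$$
W'(\theta-b_m)=\bar a_m\qquad\text{whenever }|\theta-\theta_m|\le\tfrac14 .\tag{11}
$$

None of these choices depends on $n$.

Call block $b$ *active* at time $k$ if $k\equiv m\pmod{2K}$ for some $0\le m<K$ and $b=b_m$. Let the coordinates of $w_{k-1}$ in a block that is active at time $k$ be random signs. Let all other noise coordinates be Gaussian.

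**Detecting the active block.** Extend the noise to negative times and put $\bar u_{k,i}=-\sum_{j\ge1}g_jw_{k-j,i}$. The variance of $S_b(\bar u_k)$ is at most $1/n$. Its mean is a product over $j\ge1$ of factors $\cos(\omega g_j)$ or $e^{-\omega^2g_j^2/2}$, according to the law of the noise at time $k-j$.

Since $\omega g_1=\pi/2$, this mean is zero when $b$ is active. Otherwise its modulus is at least $4\gamma$. By Lemma 4.2, $|u_{k,i}-\bar u_{k,i}|\le C\epsilon+o(1)$, so $|S_b(u_k)-S_b(\bar u_k)|\le\gamma/2+o(1)$ for small $c_1$. Chebyshev's inequality gives

$$
\limsup_{k\to\infty}\ \mathbb P\big(\chi(S_b(u_k))\ne\mathbf 1\{b\text{ is active at time }k\}\big)\le C/n .
$$

**Resonance.** Take $n\ge1/s$ sufficiently large, and let $k_0$ be any sufficiently large multiple of $2K$. By a union bound, with probability at least $1/2$, all four indicators are correct and $|N_k|\le\eta$ throughout $|k-k_0|\le K$.

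On this event, $a_k=0$ for $k_0-K\le k<k_0$. Suppose that $a_{k_0+j}=\bar a_j$ for $0\le j<m$. Then (10) gives

$$
|z_{k_0+m}/\rho-\theta_m|\le2\eta\le\tfrac14 .
$$

If $m<K$, then (11) gives $a_{k_0+m}=\bar a_m$. By induction, $z_{k_0+K}/\rho\ge\theta_K-2\eta\ge A\|H\|_1/4$.

Hence $s[z]^2\ge cnA^2=cn\epsilon^2/s$. Since $d=4n+1$, both claims follow from (9). ∎

**Corollary 4.4.** *Fix $\ell=\alpha L\in(0,1]$. Take the supremum over all dimensions, all $Q$, all $f$ that are $\delta$-close to $Q$, and all noise satisfying Assumption 2.1. Then, uniformly in $\kappa\ge1$ and $0<\delta\le1/2$,*

$$
\sup\frac{\mathcal J(f)}{\mathcal J(Q)}=\Theta\big(1+\delta^2\sqrt\kappa\big).
$$

*Proof.* We have $s=\sqrt{\ell/\kappa}$. Theorem 3.3 gives the upper bound. The quadratic itself gives the ratio $1$, which suffices when $s$ is bounded below. For small $s$, Theorem 4.3 also gives the ratio $c\delta^2/s$. ∎

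## 5 Gaussian Noise

Now let the $w_k$ be i.i.d. standard Gaussian vectors. The noise no longer carries a schedule, so the resonant force must come from the dynamics.

### 5.1 The averaged response of a stiff block

Let $\phi(t)=(\cos t,\ \omega^{-1}\sin\omega t)$, where $\omega$ is now a large constant fixed in Appendix B. The next lemma, proved there, describes how a block average responds to a slowly varying parameter $v=(v_1,v_2)$. The term containing $\Gamma$ shows that this response is not a gradient in $v$.

**Lemma 5.1.** *There are a polynomial $P$ on $\mathbb R^2$, of degree at most three and with coefficients bounded by $C$, and a number $\Gamma$ with $c\le|\Gamma|\le C$, which depend only on $\ell$ and $\beta$ and have the following property.*

*Suppose that each coordinate $i$ of a stiff block of size $n$ receives the force $v(k)^\top\phi'(u_{k,i})-w_{k,i}$. Here $v(k)$ is any random sequence with $\|v(k)\|\le2\epsilon\le1$, and it may depend on the noise. Then $S(k)=\frac1n\sum_i\phi(u_{k,i})$ satisfies*

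$$
S=\nabla P(v)+(\Gamma v_2^2,\,0)+e,\qquad[e]\le C\big(\epsilon^3+n^{-1/2}+[\Delta v]\big).
$$

### 5.2 A lower bound with three flat directions

We use the non-gradient term to let one flat coordinate drive another while feeling almost no reaction. The coordinate $z_0$ oscillates because of its own noise. It drives $z_1$ at resonance, and $z_1$ drives $z_2$.

**Theorem 5.2.** *Let $0<\delta\le1/2$ and $s\le c\delta^6$. There is a $C^\infty$ function $f$ of the form (7), with three flat coordinates and $\delta$-close to $Q$, in dimension $d\le7\lceil1/s\rceil$, such that under i.i.d. standard Gaussian noise and from every initial point*

$$
\mathcal J(f)\ge c\,\delta^6d/s,\qquad\mathcal J(Q)\le Cd .
$$

*Proof.* We suppress the time index and write $z=(z_0,z_1,z_2)$.

**Scales.** Let $A=\epsilon^3/\sqrt s$. Once $c_1$ is fixed, the hypothesis $s\le c\delta^6$ lets us assume that $A$ exceeds any given constant. For $j=1,2$ put

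$$
n_j=\lceil A^j\epsilon^{-6}\rceil,\qquad\rho_j=\sqrt{n_j/s},\qquad R_j=A\rho_j,\qquad R_0=1/s .
$$

Then $n_2=\lceil1/s\rceil$ and $A^j\le s^2R_j^2\le2A^j$ for $j=0,1,2$. For $A\ge2$ and $j=1,2$, direct substitution gives

$$
R_{j-1}\ge\rho_j,\qquad\frac{\epsilon^3n_j}{s^{3/2}R_j\rho_j}=1,\qquad\frac{\epsilon^3n_j}{s^{3/2}R_{j-1}^2}\le2 .\tag{12}
$$

**The function.** For each $j\in\{1,2\}$ and $b\in\{0,1\}$, take a stiff block of size $n_j$, and let $S^{jb}(u)$ be the average of $\phi$ over it. Thus $d=3+2n_1+2n_2\le7n_2$.

Let $\eta\in(0,1]$ be a constant to be chosen. Until it is chosen, no other constant depends on it. Define

$$
a_j=\sin\frac{\eta z_{j-1}}{R_{j-1}},\qquad\theta_{jb}=\frac{z_j}{\rho_j}+\frac{b\pi}2,\qquad v^{jb}=\epsilon\Big(\sin\theta_{jb},\ \sqrt{2+a_j\cos\theta_{jb}}\Big),
$$

$$
h(u,z)=\sum_{j,b}n_j\Big(P(v^{jb})+2\Gamma\epsilon^2v_1^{jb}-(v^{jb})^\top S^{jb}(u)\Big).
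$$

By the first inequality in (12), Lemma 4.2 applies to each summand. Each block receives exactly the force in Lemma 5.1, with $v=v^{jb}$ evaluated at the query point. Let $e^{jb}$ be the corresponding error, which is a bounded sequence.

**The force on the flat coordinates.** Differentiating $h$ and inserting Lemma 5.1 gives

$$
-\nabla_zh=\sum_{j,b}n_j\Big(\Gamma\big((v_2^{jb})^2-2\epsilon^2\big)\nabla v_1^{jb}+e_1^{jb}\nabla v_1^{jb}+e_2^{jb}\nabla v_2^{jb}\Big).
$$

The first term of summand $(j,b)$ acts only on $z_j$, where it equals $\Gamma\epsilon^3n_ja_j\cos^2\theta_{jb}/\rho_j$. The two squared cosines add to one. The error terms of that summand are at most $C\epsilon n_j\|e^{jb}\|/\rho_j$ on $z_j$, and at most $C\epsilon n_j\|e^{jb}\|/R_{j-1}$ on $z_{j-1}$.

Put $X_j=z_j/R_j$. By (12), up to $o(1)$ terms,

$$
X_0=N_0+H*r_0,\qquad X_j=N_j+H*\big(\Gamma\sin(\eta X_{j-1})+r_j\big)\quad(j=1,2),\tag{13}
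$$

where

$$
\xi:=\max_j[r_j]\le C\epsilon^{-2}\max_{j,b}[e^{jb}]<\infty .
$$

Here $N_j=-(s^{3/2}R_j)^{-1}H*w^{(j)}$, and $w^{(j)}$ is the noise in coordinate $z_j$. Lemma 4.1(b) gives

$$
[N_j]\le CA^{-j/2},\qquad[\Delta N_j]\le C\sqrt s .
$$

**The errors are small.** By (13) and Lemma 4.1(b), $[\Delta X_j]\le C\sqrt s\,(1+\xi)$. Since $\theta_{jb}=AX_j+b\pi/2$, it follows that

$$
[\Delta v^{jb}]\le C\epsilon A\sqrt s\,(1+\xi)=C\epsilon^4(1+\xi).
$$

Also $n_j^{-1/2}\le\epsilon^3$. Lemma 5.1 therefore gives $\xi\le C\epsilon+C\epsilon^2(1+\xi)$. For small $c_1$, this implies $\xi\le C\epsilon$.

**Comparison with a linear system.** Let $Y_0=N_0$ and $Y_j=\eta\Gamma\,H*Y_{j-1}$. These are centered Gaussian sequences with variances at most $C$. We have $[X_0-Y_0]\le C\epsilon$ and

$$
|\sin(\eta X)-\eta Y|\le|X-Y|+\eta^3|Y|^3 .
$$

Applying (13) twice gives

$$
[X_2-Y_2]\le C\big(\eta^3+\epsilon+A^{-1/2}\big).
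$$

On the other hand, Lemma 4.1(b) gives

$$
[Y_2]=\eta^2\Gamma^2s^{-1/2}\|H*H*H\|_2\ge c\eta^2 .
$$

At the minimizer, $sz_2^*=-\partial_{z_2}h$, so Lemma 4.2 gives $|z_2^*|/R_2\le C\epsilon/A$.

Choose first $\eta$ small, then $c_1$ small, and then $A$ large. We obtain $[z_2-z_2^*]\ge cR_2$. By (9),

$$
\mathcal J(f)\ge csR_2^2=cA^2n_2\ge c\,\delta^6d/s,\qquad\mathcal J(Q)\le d/\lambda_0+3/s\le Cd .\qquad∎
$$

**Remark 5.3.** For fixed $\delta$, Theorem 5.2 matches the general bound $\mathcal J(f)\le d/s$ of [1] up to a constant. On $Q$, AG and GD both have robustness of order $d$. On $f$, GD still does by Proposition 3.1, while AG is worse by a factor of order $\sqrt\kappa$. The loss is not caused by rare events, since $z_2/R_2$ stays close in $L^2$ to a Gaussian sequence whose variance converges to a positive limit.

**Remark 5.4.** In both examples one can append two uncoupled quadratic coordinates with curvatures $\mu$ and $L$. This adds $O(1/s)=O(d)$ to both $\mathcal J(f)$ and $\mathcal J(Q)$. The conclusions therefore also hold when AG is tuned to the exact extreme curvatures of $f$.

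## 6 Conclusion

We determined how far the exact robustness formula for AG extends beyond quadratics. A relative Hessian perturbation of size $\delta$ can increase the asymptotic error by a factor $\Theta(1+\delta^2\sqrt\kappa)$, and by no more. For every fixed $\delta$, the full factor $\sqrt\kappa$ already occurs with i.i.d. Gaussian noise and three flat directions.

Two questions remain. For Gaussian noise we have not found the sharp dependence on $\delta$: the worst ratio lies between the orders $1+\delta^6\sqrt\kappa$ and $1+\delta^2\sqrt\kappa$. Also, the constants in our lower bounds depend on $\alpha L$, so we do not claim sharpness as $\alpha L\to0$.

## Appendix A. Proof of Lemma 4.1

(a) Let $t=1-\lambda_0$. The denominator of (8) is a monic quadratic that is positive at $\zeta=\pm1$ and has constant term $t\beta\in[0,1)$. Its roots therefore lie in the open unit disc, and compactness of $\beta\in[0,1]$ gives uniform exponential decay. On the unit circle, the numerator has modulus at least $1$ and the denominator at most $4$. The value $g_1=1+\beta$ is read from (8).

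At $\beta=1$ we have, as a power series in $\zeta^{-1}$,

$$
\hat g=\sum_{m\ge1}t^{m-1}(2\zeta^{-1}-\zeta^{-2})^m .
$$

So $g_j$ is an integer polynomial in $t$ of degree $j-1$. Since $t$ is transcendental, $g_j$ is irrational for $j\ge2$.

(b) For $\lambda=s$, the poles of (8) are $\nu=\beta(1+i\sqrt s)$ and $\bar\nu$. Partial fractions give

$$
H_j=\frac{s\,\operatorname{Im}\nu^{j+1}}{(1-s)\beta}\qquad(j\ge1).
$$

We have $1-2s\le|\nu|\le1-s$, $|\nu-1|\le2\sqrt s$ and $H_1\le2s^{3/2}$. Hence $|H_j|\le Cs(1-s)^j$ and $|(\Delta H)_j|\le Cs^{3/2}(1-s)^j$. These imply the four upper bounds.

If $|\theta-\arg\nu|\le s$, then $|e^{i\theta}-\nu|\le3s$ and $|e^{i\theta}-\bar\nu|\le4\sqrt s$. Thus $|\hat H(e^{i\theta})|\ge1/12$ on an arc of length $2s$. This gives $\|H\|_1\ge1/12$, and Parseval's identity gives $\|H*H*H\|_2^2\ge cs$. ∎

## Appendix B. Proof of Lemma 5.1

**Expansion.** Consider one coordinate and omit its index. Extend the noise to negative times, put $\bar u_k=-\sum_{j\ge1}g_jw_{k-j}$, and set $v(k)=0$ for $k<0$. Then

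$$
u_k=\bar u_k+\sum_{j\ge1}g_j\,v(k-j)^\top\phi'(u_{k-j})+o(1).
$$

Write $T_k=v(k)^\top\phi'(\bar u_k)$ and $T_k'=v(k)^\top\phi''(\bar u_k)$. The derivatives of $\phi$ are bounded and $g$ is summable. Substituting the identity into itself twice and applying Taylor's theorem therefore gives

$$
\begin{aligned}
\phi(u_k)={}&\phi(\bar u_k)+\phi'(\bar u_k)\Big(\sum_jg_jT_{k-j}+\sum_{j,l}g_jg_lT'_{k-j}T_{k-j-l}\Big)\\
&+\tfrac12\phi''(\bar u_k)\sum_{j,l}g_jg_lT_{k-j}T_{k-l}+O(\epsilon^3)+o(1).
\end{aligned}\tag{14}
$$

All sums run over $j,l\ge1$, and the $O(\epsilon^3)$ bound holds for every realization.

Now replace every past value of $v$ in (14) by $v(k)$. A lag of $j$ steps costs at most $j[\Delta v]$ in the seminorm, and $\sum_jj|g_j|\le C$. The total cost is at most $C[\Delta v]$.

What remains is a quadratic polynomial in $v(k)$. Its coefficients are bounded, stationary, and depend only on the noise in this coordinate. They are thus i.i.d. across the block, and their block averages lie within $Cn^{-1/2}$ of their means in $L^2$. Since $v$ is bounded, no independence between $v$ and the noise is needed. We obtain

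$$
[S-M(v)]\le C\big(\epsilon^3+n^{-1/2}+[\Delta v]\big),
$$

where $M=(M_1,M_2)$ is the quadratic polynomial map with the mean coefficients.

**The form of $M$.** The function $\phi_1$ is even, $\phi_2$ is odd, and $-\bar u$ has the same law as $\bar u$. Applying $(\bar u,v_2)\mapsto(-\bar u,-v_2)$ in (14) shows that $M_1$ is even in $v_2$ and $M_2$ is odd in $v_2$. So, for a quadratic polynomial $m$,

$$
M_1=m(v_1)+B_1v_2^2,\qquad M_2=2(B_0+B_2v_1)v_2 .
$$

This is the required form, with

$$
P(v)=\int_0^{v_1}m(t)\,dt+(B_0+B_2v_1)v_2^2,\qquad\Gamma=B_1-B_2 .
$$

**The number $\Gamma$ is bounded away from zero.** In this step the implied constants do not depend on $\omega$. Since $|\hat g|\ge1/4$, we have $\operatorname{Var}(\sum_kt_k\bar u_k)\ge\frac1{16}\sum_kt_k^2$. As $\bar u$ is Gaussian,

$$
\big|\mathbb E\,e^{i\sum_kt_k\bar u_k}\big|\le e^{-\omega^2/32}\qquad\text{if some }|t_k|\ge\omega .\tag{15}
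$$

Every term of $B_2$ has exactly one factor evaluated at $\bar u_0$, namely $\phi_2'(\bar u_0)$ or $\phi_2''(\bar u_0)$. This factor has frequency $\pm\omega$. Expanding into exponentials and using (15) gives $B_2=O(\omega e^{-\omega^2/32})$. Next,

$$
B_1=\sum_{j,l}g_jg_l\,\mathbb E\Big[\phi_1'(\bar u_0)\phi_2''(\bar u_{-j})\phi_2'(\bar u_{-j-l})+\tfrac12\phi_1''(\bar u_0)\phi_2'(\bar u_{-j})\phi_2'(\bar u_{-l})\Big].
$$

Here (15) applies to every exponential, except those from the constant part of $\phi_2'(\bar u_{-j})^2=\frac12+\frac12\cos(2\omega\bar u_{-j})$ in the second product when $j=l$. Since $\mathbb E\phi_1''(\bar u_0)=-e^{-\|g\|_2^2/2}$, we get

$$
\Gamma=-\tfrac14\|g\|_2^2\,e^{-\|g\|_2^2/2}+O\big(\omega e^{-\omega^2/32}\big).
$$

Finally $1\le\|g\|_2\le C$. A sufficiently large $\omega$, depending only on $\ell$, therefore gives $c\le|\Gamma|\le C$. ∎
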